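\documentclass[nofootinbib,notitlepage,onecolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\thesection{\arabic{section}}
\def\thesubsection{\arabic{section}.\arabic{subsection}}
\def\thesubsubsection{\arabic{section}.\arabic{subsection}.\arabic{subsubsection}}
\makeatletter
\renewcommand{\p@subsection}{}
\renewcommand{\p@subsubsection}{}
\makeatother

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\qc}{q_{\rm c}}
\newcommand{\avW}[1]{\left\langle #1\right\rangle_W}

\begin{document}

\title{Dynamical Condensation in Switching Diffusion:\\A Short Proof via a Poisson Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diffusivity of a Brownian particle is redrawn at a constant rate from a density $W$ on $[0,1]$, with $W(D)\sim C(1-D)^\nu$ at the upper edge. Gu\'eneau, Schorlepp, Majumdar and Schehr found by asymptotic calculations that, given $x(t)=yt$ with $t$ large, the trajectory is in one of up to three phases. A single run then carries none, part, or all of the displacement. We give a short proof of their result for every $\nu>-1$ and every fixed $y>0$ off the phase boundaries, with no further condition on $W$. It yields the endpoint density and the single-run law to leading order with all constants, including the pointwise stable or Gaussian profile of the condensate. The main step is a change of clock that turns the tilted switching times into a Poisson process. In the coexistence phase, the endpoint constraint then only prescribes when this clock stops.
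\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sum of many random terms can be forced far from its mean in two ways: every term shifts a little, or one term absorbs the excess. The passage from the first mechanism to the second is called condensation. For a fixed number of independent heavy-tailed terms it is well understood, both in statistical physics~\cite{EMZ,MLMS} and in probability~\cite{Nagaev,Doney,DDS,AL}. A particle observed during a fixed time is harder to treat. Its runs must add up to a given duration as well as a given displacement, and their number is random.\\

Gu\'eneau, Schorlepp, Majumdar and Schehr~\cite{GSMS} worked out this problem for switching diffusion, starting from the rate function of Ref.~\cite{GMS}. They invert a double Laplace transform near a branch point, discard multiple condensates by power counting, expand a pole equation in three ranges of $\nu$, and carry out a saddle-point analysis in each phase. The remainders are not bounded there, and we know of no other derivation. The closest rigorous results concern lattice models of polymers. Berger, Giacomin and Khatib~\cite{BGK} prove condensation for a bivariate renewal process, using local limit and moderate deviation estimates. Zamparo~\cite{Zamparo} obtains sharp half-space probabilities for critical renewal-reward processes.\\

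In this paper we prove the condensation result of Ref.~\cite{GSMS} by a shorter route. We measure each run by the product of its duration and the distance of its diffusivity from the upper edge. At the critical tilt this quantity is exponentially distributed and independent of the diffusivity. The sum over the number of runs therefore becomes, exactly, an integral over the time of a Poisson process. The condensate fills whatever physical time the other runs leave unused. Its size follows from the law of large numbers, and its fluctuations from the classical limit theorems for sums. No Laplace inversion, renewal theorem or local large-deviation theorem is needed.

\subsection{Model and notation}

The particle starts at the origin and obeys $\dot x=\sqrt{2D(t)}\,\eta(t)$, where $\eta$ is standard white noise. The diffusivity is drawn independently from a density $W$ on $[0,D_{\max}]$ at time $0$ and at the points of a Poisson process of rate $r$. We measure time in units of $1/r$ and length in units of $\sqrt{D_{\max}/r}$, so that $r=D_{\max}=1$. Our only assumption is
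\begin{equation}
 W(D)\sim C(1-D)^\nu\quad\text{as }D\uparrow1,\qquad C>0,\quad\nu>-1.
 \label{edge}
\end{equation}
We write $\langle\cdot\rangle$ for averages over the process and $\avW{\cdot}$ for integrals against $W$.

The switches cut $[0,t]$ into \emph{runs} with diffusivities $D_i$, durations $\tau_i$ and displacements $\Delta x_i$. The list of pairs $(D_i,\tau_i)$ is the \emph{history}. Let $g_a(x)=(4\pi a)^{-1/2}e^{-x^2/4a}$ and $A(t)=\int_0^tD(s)\,\dd s$. Given the history, $x(t)$ has density $g_{A(t)}$. The endpoint density and its no-switching part are thus
\begin{equation}
 Z(x,t)=\langle g_{A(t)}(x)\rangle,\qquad K(x,t)=e^{-t}\avW{g_{Dt}(x)} .
\end{equation}
Let $\Prob_{t,y}$ be the law conditioned on $x(t)=yt$. It reweights histories by $g_{A(t)}(yt)/Z(yt,t)$, and given the history, $x$ is a Brownian bridge in the time variable $A$. Splitting at the first switch, the law of $\Delta x_1$ under $\Prob_{t,y}$ consists of an atom $a_t(y)$ at $yt$ and a density $P_t(\xi\mid y)$, where
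\begin{equation}
 a_t(y)=\frac{K(yt,t)}{Z(yt,t)},\qquad
 P_t(\xi\mid y)=\frac{1}{Z(yt,t)}\int_0^tK(\xi,\tau)\,Z(yt-\xi,t-\tau)\,\dd\tau .
 \label{renewal}
\end{equation}

\subsection{The phase diagram of Refs.~\cite{GMS,GSMS}}
\label{sec:phases}

We take only definitions from these works. Put $\qc^2=\avW{(1-D)^{-1}}$, which is finite exactly when $\nu>0$. For $0<q<\qc$, let $\Psi(q)>q^2-1$ be the unique root of $\avW{(1+\Psi-q^2D)^{-1}}=1$. For $q\ge\qc$, let $\Psi(q)=q^2-1$. In both cases $\Psi(q)>0$. The following quantities depend on $q$:
\begin{equation}
 v(D)=\frac1{1+\Psi-q^2D},\qquad m=\avW{v}=\min\Big(1,\frac{\qc^2}{q^2}\Big),\qquad
 \mu=\avW{v^2},\qquad\chi=\frac1\mu,\qquad\kappa=\sqrt{1+\Psi}.
\end{equation}
Note that $\kappa>q$ for $q<\qc$, and $\kappa=q$ otherwise.

The thresholds are $y_-=\Psi'(\qc^-)$ and $y_+=2\qc$, both infinite for $\nu\le0$. We check in Sec.~\ref{sec:bbp} that $\Psi'$ increases strictly from $0$ to $y_-$ on $(0,\qc)$, and that for $\nu>0$
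\begin{equation}
 y_+-y_-=\frac{2}{\qc\,\mu(\qc)} .
 \label{gap}
\end{equation}
This is positive exactly when $\nu>1$. Table~\ref{tab} defines the three phases, the tilt $q(y)$, and a number $\rho_*$ that will be the size of the condensate divided by $t$. We set $I(y)=q(y)y-\Psi(q(y))$.

\begin{table}[h]
\caption{The three phases. The coexistence phase requires $\nu>1$, and the saturated phase requires $\nu>0$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
 &\textbf{fluid}&\textbf{coexistence}&\textbf{saturated}\\
\colrule
range&$0<y<y_-$&$y_-<y<y_+$&$y>y_+$\\
tilt $q(y)$&root of $\Psi'(q)=y$&$\qc$&$y/2$\\
condensate size $\rho_*$&$0$&$y_+(y-y_-)/(y_+-y_-)$&$y$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Two edge integrals appear throughout. Their asymptotics follow from Eq.~\eqref{edge} by rescaling $1-D$:
\begin{align}
 h_q(\tau)&=\avW{e^{-q^2(1-D)\tau}}\sim C\,\Gamma(\nu+1)\,(q^2\tau)^{-\nu-1},&&\tau\to\infty,
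 \label{h}\\
 p_q(\xi)&=\frac{e^{q\xi}}{2\kappa}\avW{D^{-1/2}e^{-\kappa|\xi|/\sqrt D}}\sim B\,|\xi|^{-\nu-1}e^{q\xi-\kappa|\xi|},&&|\xi|\to\infty,
 \label{p}
\end{align}
where $B=B(q)=C\,\Gamma(\nu+1)\,2^\nu\kappa^{-\nu-2}$.

In the coexistence phase, with all quantities taken at $q=\qc$, we also set
\begin{equation}
 N=\frac q2(y_+-y)t,\qquad\tau_*=t-\mu N=\frac{\rho_*t}{y_+},\qquad
 \beta=\frac{y_-}{y_+},\qquad\gamma=1-\beta=\frac1{q^2\mu},
 \label{N}
\end{equation}
where the second expressions for $\tau_*$ and $\gamma$ use Eq.~\eqref{gap}. The width of the condensate will be
\begin{equation}
 \ell_t=\begin{cases}
 \big[NB\,\Gamma(-\nu)\,|\cos(\pi\nu/2)|\big]^{1/\nu},&1<\nu<2,\\[1mm]
 \big[\tfrac12NB\log t\big]^{1/2},&\nu=2,\\[1mm]
 \big[8q^2N\big(\avW{v^3}-\mu^2\big)+2\beta(\beta\tau_*+\mu N)/\gamma^2\big]^{1/2},&\nu>2 .
 \end{cases}
 \label{ell}
\end{equation}
For $1<\nu<2$, let $V_\nu$ be the stable density with characteristic function $\exp[-|k|^\nu(1-i\,\mathrm{sgn}(k)\tan\frac{\pi\nu}2)]$. For $\nu\ge2$, let $V_\nu$ be the standard normal density.

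\subsection{Main result and outline}

Ref.~\cite{GSMS} has no numbered theorem. The following statement collects the leading-order results of its Table~I and its Sec.~4. The constants are compared in Appendix~\ref{app}.

\begin{theorem}
Assume Eq.~\eqref{edge}. Fix $y>0$ with $y\ne y_\pm$, put $q=q(y)$, and let $t\to\infty$.

\noindent\textbf{(a) Endpoint density.}
\begin{equation}
 e^{tI(y)}Z(yt,t)\sim\begin{cases}
 \chi\,(2\pi\Psi''(q)\,t)^{-1/2},&y<y_-,\\
 \frac q2\,N\,h_q(\tau_*),&y_-<y<y_+,\\
 (1-m)^{-2}(4\pi t)^{-1/2}\,h_q(t),&y>y_+ .
 \end{cases}
\end{equation}

\noindent\textbf{(b) Microscopic runs.} For fixed $\xi$, $P_t(\xi\mid y)\to p_q(\xi)$. This limit has mass $m$, which equals $1$ for $y<y_+$ and $(y_+/y)^2$ for $y>y_+$.

\noindent\textbf{(c) No switching.} For $y>y_+$, $a_t(y)\to(1-m)^2$. For $y<y_+$, $-t^{-1}\log a_t(y)\to1+y^2/4-I(y)>0$.

\noindent\textbf{(d) Trajectories.} In $\Prob_{t,y}$-probability, the longest run has displacement $\rho_*t+o(t)$ and all the others, uniformly, $o(t)$. Let $\mathcal N$ be the number of runs, and let $\Pi_t=\Prob_{t,y}(|\Delta x_1|>\epsilon t)$ with $\epsilon>0$ fixed, and $\epsilon<\rho_*$ if $\rho_*>0$.
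\begin{itemize}
\item In the fluid phase, $\mathcal N/t\to1/\mu$ in probability, and $\Pi_t$ is exponentially small.
\item In the coexistence phase, $\mathcal N/N\to1$ in probability, and $\Pi_t\sim1/N$.
\item In the saturated phase, $\Prob_{t,y}(\mathcal N=n)\to n\,m^{n-1}(1-m)^2$, the displacements of the runs other than the longest are tight, and $\Pi_t\to1-m$.
\end{itemize}

\noindent\textbf{(e) Shape of the condensate.} In the coexistence phase, uniformly for bounded $b$,
\begin{equation}
 N\ell_t\,P_t(\rho_*t+b\ell_t\mid y)\to V_\nu(-b).
 \label{bump}
\end{equation}
In the saturated phase, for fixed $u$,
\begin{equation}
 P_t(yt-u\mid y)\to\mathcal P(u):=(1-m)^2\sum_{n\ge1}p_q^{*n}(u).
 \label{peak}
\end{equation}
The function $\mathcal P$ has mass $m(1-m)$, and $\mathcal P(u)\sim p_q(u)$ as $|u|\to\infty$.

\noindent\textbf{(f) Interior.} For fixed $0<\rho<\rho_*$,
\begin{equation}
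 P_t(\rho t\mid y)\sim B\,\big[\rho t\,(1-\rho/\rho_*)\big]^{-\nu-1}.
 \label{split}
\end{equation}
For fixed $\rho_*<\rho<y$, the function $J(\lambda)=\rho\kappa(\lambda)+(y-\rho)\lambda-\Psi(\lambda)$ has a unique maximizer $\bar q$ in $(0,\qc)$, and $J(\bar q)>I(y)$. With $B,\chi,\kappa,\Psi',\Psi''$ evaluated at $\bar q$,
\begin{equation}
 Z(yt,t)\,P_t(\rho t\mid y)\sim\frac{B\chi\,e^{-tJ(\bar q)}}{(\rho t)^{\nu+1}\sqrt{2\pi\Sigma t}},\qquad
 \Sigma=\Big(1-\frac\rho{2\kappa}\Big)\Psi''+\frac{\rho\,\Psi'^2}{4\kappa^3}.
 \label{rare}
\end{equation}
\end{theorem}

If $\avW{D^{-1/2}}=\infty$, both sides of (b) are infinite at $\xi=0$, as are both sides of Eq.~\eqref{peak} at $u=0$. Ref.~\cite{GSMS} also discusses finite-time corrections and crossovers between these regimes, which we do not treat.\\

Sec.~\ref{sec:clock} introduces the clock and one Gaussian estimate. Sec.~\ref{sec:bbp} treats the generating function and includes a proof of the Baik--Ben Arous--P\'ech\'e (BBP) transition found in Ref.~\cite{GSMS}. The theorem is proved in Sec.~\ref{sec:main}.

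Several ingredients are borrowed. The conditioning on the history, the tilted law of a run and the rank-one operator appear in Ref.~\cite{GSMS}. Deleting the largest term is the usual approach to one big jump~\cite{DDS,AL,BGK}, and the accompanying truncation is that of Fuk and Nagaev~\cite{Nagaev}. The factor $(1-m)^{-2}$ arises as it does for defective renewal processes~\cite{Giacomin}. Running a jump process at unit rate is also a standard device. Our contribution is to notice that here it decouples the two constraints, and to build the proof on this.

\section{Mapping to independent runs and a Poisson clock}
\label{sec:clock}

\noindent\textbf{Tilt.} For $q>0$ put $Z_q(x,t)=e^{qx-\Psi t}Z(x,t)$, and define $K_q$ likewise. Eq.~\eqref{renewal} remains true with $K_q,Z_q$ in place of $K,Z$. A history with $n$ runs has probability density $e^{-t}\prod_iW(D_i)$ on the simplex $\tau_1+\dots+\tau_n=t$. Since $e^{qx}g_a(x)=e^{q^2a}g_a(x-2qa)$,
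\begin{equation}
 Z_q(x,t)=\sum_{n\ge1}\int_{\tau_1+\dots+\tau_n=t}g_A(x-2qA)\prod_{i=1}^nW(D_i)\,e^{-\sigma_i},
 \qquad A=\sum_iD_i\tau_i,\qquad\sigma_i=\frac{\tau_i}{v(D_i)} .
 \label{sum}
\end{equation}
The integral is over $D_1,\dots,D_n$ and $\tau_1,\dots,\tau_{n-1}$. We call the product the \emph{tilted weight} of the history. It is symmetric in all the runs, including the last one.\\

\noindent\textbf{Clock.} The weight of one run factorizes:
\begin{equation}
 W(D)\,e^{-\tau/v(D)}\,\dd D\,\dd\tau=W(D)v(D)\,\dd D\;\cdot\;e^{-\sigma}\dd\sigma .
\end{equation}
Accordingly, let $\Prob$ and $\E$ refer to a sequence of independent \emph{free runs}. In each of them $D_i$ has density $Wv/m$, $\sigma_i$ is an independent unit exponential, and $\tau_i=\sigma_iv(D_i)$. For $q\le\qc$ we have $\E\tau_i=\mu$.

We regard $\sigma_i$ as the length of run $i$ on a second clock, where the switching times $S_n=\sigma_1+\dots+\sigma_n$ form a Poisson process. Let $\mathcal R(s)$ be the list of runs begun before clock time $s$, with the last one cut at $s$. Denote their number by $n(s)$, their total physical duration by $T(s)$, and the longest of their durations by $L(s)$. Then $n(s)-1$ is Poisson with mean $s$. Also, $T$ has stationary increments, because its slope is redrawn at unit rate from a fixed law. For any function $F\ge0$ of a list of runs,
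\begin{equation}
 \sum_{n\ge1}\E\,F(\mathcal R(S_n))=\int_0^\infty\E\,F(\mathcal R(s))\,\dd s .
 \label{clock}
\end{equation}
Indeed, both sides give $n$ clock lengths the weight $e^{-\sigma_1-\dots-\sigma_n}\dd\sigma_1\cdots\dd\sigma_n$. This is an elementary case of Mecke's formula.

The clock is useful because, for $q\ge\qc$, we have $\sigma_i=q^2(1-D_i)\tau_i$. Hence a list of runs with physical duration $T$ and clock length $s$ has
\begin{equation}
 A=T-s/q^2 .
 \label{A}
\end{equation}
The Gaussian factor in Eq.~\eqref{sum} then depends on the history only through its clock length.\\

\noindent\textbf{Freezing the variance.} A quantity is \emph{negligible} if it decays faster than every power of $t$. We write $f\doteq g$ if $f=(1+o(1))g$ up to a negligible term, with both errors uniform in the free variables. This relation may be integrated against any measure whose mass is polynomial in $t$. We say that $x$ is \emph{of order $t$} if $x/t$ stays in a compact subset of $(0,\infty)$. The letter $c$ denotes positive constants.

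\begin{lemma}
Fix $\lambda>0$. Let $x$ be of order $t$ and $a_*=x/2\lambda+o(t/\log^2t)$. Uniformly in $0<a\le t$ and $|d|\le t^{1/4}$,
\begin{align}
 g_a(x-2\lambda a)&\doteq g_{a_*}(x-2\lambda a+d),\label{freeze}\\
 e^{\lambda x-(\lambda^2-1)a}K(x,a)&\doteq h_\lambda(a_*)\,g_{a_*}(x-2\lambda a).\label{long}
\end{align}
\end{lemma}

\begin{proof}
Put $u=x-2\lambda a$. If $|u|\le\sqrt t\log t$, then $a/a_*=1+o(\log^{-2}t)$, so the two sides of Eq.~\eqref{freeze} have ratio $1+o(1)$. Otherwise both are negligible, since then $g_a(u)\le g_t(u)$.

The left side of Eq.~\eqref{long} equals
\begin{equation}
 \avW{e^{-\lambda^2(1-D)a}\,g_{Da}(x-2\lambda Da)}.
 \label{Kexact}
\end{equation}
Where $(1-D)a>\log^2t$, the exponential is negligible. Elsewhere we apply Eq.~\eqref{freeze} with $d=-2\lambda(1-D)a$. This gives $h_\lambda(a)g_{a_*}(u)$. Finally, $h_\lambda(a)\sim h_\lambda(a_*)$ when $|u|\le\sqrt t\log t$.
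\end{proof}

\section{Generating function and BBP transition}
\label{sec:bbp}

\subsection{The isolated eigenvalue}

Consider the self-adjoint operator $Hf=(q^2D-1)f+\avW f$ on $L^2(W)$. Expanding $e^{tH}$ in the rank-one term reproduces the sum over histories, so $\langle e^{q^2A(t)}\rangle=(1,e^{tH}1)$.

For $q<\qc$ we have $Hv=\Psi v$, and the squared overlap of the normalized eigenvector with $1$ is $\avW v^2/\avW{v^2}=\chi$. On functions orthogonal to $1$, the quadratic form of $H$ is at most $q^2-1$. By the min--max principle the rest of the spectrum is at most $q^2-1$. Hence
\begin{equation}
 0\le\langle e^{q^2A(t)}\rangle-\chi\,e^{t\Psi}\le(1-\chi)\,e^{t(q^2-1)},\qquad q<\qc .
 \label{spectral}
\end{equation}
In particular, the total tilted weight $\langle e^{q^2A(t)-\Psi t}\rangle$ is at most $1$. This extends to $\qc$ by continuity. It also holds for $q>\qc$, where the total weight $e^t\langle e^{-q^2(t-A(t))}\rangle$ decreases with $q$. Together with Eq.~\eqref{freeze}, we get for every $q>0$
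\begin{equation}
 \int Z_q(x,t')\,\dd x\le1,\qquad Z_q(x,t')=O(t^{-1/2})\quad\text{for $x$ of order $t$ and }0<t'\le t .
 \label{apriori}
\end{equation}

We can now check the claims of Sec.~\ref{sec:phases}. Write $\Psi(q)=\Lambda(q^2)$ for $q<\qc$. The function $\Lambda$ is smooth by the implicit function theorem, with $\Lambda'=\avW{Dv^2}/\mu\in(0,1)$. It is convex, because Eq.~\eqref{spectral} exhibits it as a limit of scaled cumulant-generating functions. So $\Psi''=2\Lambda'+4q^2\Lambda''>0$ and $\Psi'(0^+)=0$, and $\Psi'$ is unbounded if $\qc=\infty$. The identity $1=\avW{v^2(1+\Psi-q^2D)}$ reads
\begin{equation}
 \Psi'(q)=\frac2q\,(1+\Psi-\chi).
\end{equation}
If $\nu>0$, then $q^2v(D)$ increases to $(1-D)^{-1}$ as $q\uparrow\qc$. Monotone convergence gives $\chi\to1/\mu(\qc)$, and Eq.~\eqref{gap} follows.

\subsection{Finitely many diffusivities}

This subsection is not used in the proof of the theorem. Draw $D_1,\dots,D_M$ independently from $W$, and replace $W$ in $H$ by their empirical measure. This gives the spiked matrix of Ref.~\cite{GSMS}; see Refs.~\cite{BBP,BGN} for the general theory. As above, its top eigenvalue $\lambda_M>q^2\max_iD_i-1$ and squared overlap $\chi_M$ satisfy
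\begin{equation}
 \frac1M\sum_iv_i=1,\qquad\frac1{\chi_M}=\frac1M\sum_iv_i^2,\qquad v_i=\frac1{1+\lambda_M-q^2D_i}.
\end{equation}
Almost surely $\max_iD_i\to1$, and both averages, as functions of the eigenvalue, converge locally uniformly on $(q^2-1,\infty)$. By monotonicity, $\lambda_M\to\Psi(q)$ for all $q>0$, and $\chi_M\to\chi$ for $q<\qc$.

For $q>\qc$ and any $R>0$, the average of $\min(v_i,R)$ tends to $\avW{\min(v,R)}\le m<1$. Since $v_i^2\ge R\,[v_i-\min(v_i,R)]$, we obtain $\liminf1/\chi_M\ge R(1-m)$, so $\chi_M\to0$. By Eq.~\eqref{gap}, for $\nu>0$ the limiting overlap drops by $\qc(y_+-y_-)/2$ at $\qc$.

\section{Proof of dynamical condensation}
\label{sec:main}

Throughout, $q=q(y)$ unless stated otherwise. Thus $Z_q(yt,t)=e^{tI(y)}Z(yt,t)$.

\subsection{The normalization in the three phases}
\label{sec:norm}

We prove (a), allowing the endpoint $x$ to differ slightly from $yt$.\\

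\noindent\textbf{Fluid phase.} Use Eq.~\eqref{spectral} with $q^2$ replaced by $q^2+z/\sqrt t$. For every real $z$,
\begin{equation}
 \big\langle e^{q^2A-\Psi t}\,e^{z(A-\Lambda't)/\sqrt t}\big\rangle\to\chi\,e^{\Lambda''z^2/2}.
\end{equation}
Convergence of moment-generating functions on $\mathbb R$ implies weak convergence~\cite{Curtiss}. So the tilted weight has mass tending to $\chi$, and under it $(A-\Lambda't)/\sqrt t$ is asymptotically centered Gaussian with variance $\Lambda''$.

By Eq.~\eqref{freeze} we may replace $g_A$ by $g_{\Lambda't}$ in Eq.~\eqref{sum}. After multiplication by $\sqrt t$, this is a bounded, uniformly continuous test function of $(x-2qA)/\sqrt t$. The two variances add up to $2\Lambda'+4q^2\Lambda''=\Psi''$, so
\begin{equation}
 \sqrt t\,Z_q(x,t)\to\chi\,g_{\Psi''/2}(u)\qquad\text{if }q<\qc\text{ and }\frac{x-\Psi'(q)t}{\sqrt t}\to u .
 \label{Zfluid}
\end{equation}

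\noindent\textbf{Deleting the longest run.} Let $q\ge\qc$ and let $x$ be of order $t$. In a history with $n+1$ runs, the longest has $n+1$ equivalent positions. The other $n$ runs are free runs with total weight $m^n$. The longest has duration $\tau=t-T(S_n)$ and some diffusivity $D$. Hence Eqs.~\eqref{sum} and~\eqref{A} give exactly
\begin{equation}
 Z_q(x,t)=\sum_{n\ge0}(n+1)m^n\,\E\Big[\avW{e^{-q^2(1-D)\tau}g_A(x-2qA)};\ L(S_n)<\tau\Big],\qquad
 A=t-\frac{S_n}{q^2}-(1-D)\tau .
\end{equation}
As in the proof of the lemma, the range $(1-D)\tau>\log^2t$ is negligible, and elsewhere Eq.~\eqref{freeze} removes $(1-D)\tau$ from the Gaussian. The errors can be summed, because $\tau>0$ forces $S_n<q^2t$ and $\sum_n(n+1)\Prob(S_n<q^2t)=O(t^2)$. We obtain
\begin{equation}
 Z_q(x,t)\doteq\sum_{n\ge0}(n+1)m^n\,\E\Big[h_q\big(t-T(S_n)\big)\,g_{x/2q}\Big(x-2qt+\frac{2S_n}q\Big);\ L(S_n)<t-T(S_n)\Big].
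 \label{master}
\end{equation}
The same holds, uniformly, if both sides are restricted to an event concerning the $n$ shorter runs. This formula covers both condensed phases.\\

\noindent\textbf{Saturated phase.} Here $m<1$. The longest run lasts at least $t/(n+1)$. By Eq.~\eqref{h}, the $n$th term of Eq.~\eqref{master} is therefore at most $c\,(n+1)^{\nu+2}m^nh_q(t)/\sqrt t$. Dominated convergence and $\sum_n(n+1)m^n=(1-m)^{-2}$ give
\begin{equation}
 \frac{\sqrt t\,Z_q(x,t)}{h_q(t)}\to\frac{g_1(u)}{(1-m)^2}\qquad\text{if }\frac{x-2qt}{\sqrt t}\to u .
 \label{Zsat}
\end{equation}
Moreover, the left side is bounded for $x$ of order $t$.\\

\noindent\textbf{Coexistence phase.} Here $m=1$. Let $x/t\to y$, and define $N$ and $\tau_*$ by Eq.~\eqref{N} with $x/t$ in place of $y$, so that $x-2qt=-2N/q$. The term $n=0$ of Eq.~\eqref{master} is negligible, and Eq.~\eqref{clock} turns the rest into
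\begin{equation}
 Z_q(x,t)\doteq\int_0^\infty g_{x/2q}\Big(\frac{2(s-N)}q\Big)\,\E\,Q(s)\,\dd s,\qquad
 Q(s)=(n(s)+1)\,h_q\big(t-T(s)\big)\,\mathbf 1_{\{L(s)<t-T(s)\}} .
 \label{coex}
\end{equation}
The Gaussian factor has mass $q/2$ and is concentrated at $s=N+O(\sqrt t)$, while $\E\,Q(s)\le s+2$. We show that
\begin{equation}
 \frac{Q(s)}{N\,h_q(\tau_*)}\to1\quad\text{in }L^1\qquad\text{whenever }s/N\to1 .
 \label{L1}
\end{equation}
This gives the last case of (a):
\begin{equation}
 Z_q(x,t)\sim\frac q2\,N\,h_q(\tau_*)\qquad\text{if }x/t\to y\in(y_-,y_+).
 \label{Zcoex}
\end{equation}

Let $\theta=\lim\tau_*/t\in(0,1)$ and fix $0<\delta<\theta/4$. By the law of large numbers, $n(s)\sim N$, $t-T(s)\sim\tau_*$ and $L(s)=o(t)$ in probability. So Eq.~\eqref{L1} holds in probability. On the event $t-T(s)\ge\delta t$, the ratio is at most $c\,(n(s)+1)/N$, which is uniformly integrable.

Since $Nh_q(\tau_*)$ is of order $t^{-\nu}$, it remains to show that the event $L(s)<t-T(s)<\delta t$ contributes $o(t^{-\nu})$ to $\E\,Q(s)$. Put $j=\lfloor(1-\theta/2)t/\mu\rfloor$. As $s\sim(1-\theta)t/\mu$, the Poisson tail $n(s)>j$ contributes a negligible amount. When $n(s)\le j$, we have $Q(s)\le j+1$, and the event implies
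\begin{equation}
 \sum_{i\le j}\min(\tau_i,\delta t)>(1-\delta)t .
 \label{bad}
\end{equation}
Fix $0<\alpha<\min(1,\nu-1)$. The $\tau_i$ have density $h_q$, so $\E\tau_i^{1+\alpha}<\infty$. Take $\lambda=\alpha\log t/(2\delta t)$. From $e^z\le1+z+z^{1+\alpha}e^z$ for $z\ge0$,
\begin{equation}
 \E\,e^{\lambda\min(\tau_1,\delta t)}\le1+\lambda\mu+\lambda^{1+\alpha}t^{\alpha/2}\,\E\tau_1^{1+\alpha}=1+\lambda(\mu+o(1)).
\end{equation}
By Markov's inequality, the event~\eqref{bad} has probability at most $e^{-\lambda t(\theta/2-\delta-o(1))}\le t^{-\alpha\theta/8\delta}$. Choosing $\delta$ with $\alpha\theta/8\delta>\nu+1$ proves Eq.~\eqref{L1}.\\

In all three phases $Z_q(yt,t)$ is bounded below by a power of $t$. From now on, negligible errors may therefore be divided by it.

\subsection{Microscopic runs}
\label{sec:micro}

Fix $\xi$ in the tilted form of Eq.~\eqref{renewal}. By Eqs.~\eqref{Zfluid}, \eqref{Zsat} and~\eqref{Zcoex}, the ratio $Z_q(yt-\xi,t-\tau)/Z_q(yt,t)$ tends to $1$ uniformly for $\tau\le t^{1/4}$. By Eq.~\eqref{apriori} it is at most polynomial in $t$ for all $\tau$. Since $g_a(\xi)\le1/|\xi|$,
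\begin{equation}
 K_q(\xi,\tau)\le Z_q(\xi,\tau)\le e^{q\xi-\Psi\tau}/|\xi|,
 \label{short}
\end{equation}
so the range $\tau>t^{1/4}$ is negligible. At $\xi=0$, Jensen's inequality gives the same bound with $\avW{D^{-1/2}}\tau^{-1/2}$ in place of $1/|\xi|$. Hence
\begin{equation}
 P_t(\xi\mid y)\to\int_0^\infty K_q(\xi,\tau)\,\dd\tau=p_q(\xi),
\end{equation}
where we used $\int_0^\infty e^{-\kappa^2\tau}g_{D\tau}(\xi)\,\dd\tau=e^{-\kappa|\xi|/\sqrt D}/(2\kappa\sqrt D)$. Integrating over $\xi$ first shows that the mass is $\avW v=m$. This proves (b).

\subsection{Trajectories without a switch}
\label{sec:atom}

Eq.~\eqref{long} with $\lambda=y/2$ gives $K(yt,t)\sim e^{-t(1+y^2/4)}h_{y/2}(t)/\sqrt{4\pi t}$. Dividing by (a) proves (c). The rate equals $(y/2-q)^2+\kappa^2-q^2$, which is positive for $y<y_+$.

\subsection{Macroscopic runs}

\subsubsection{Size and weight of the condensate}

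We prove (d). Given the history, $\Delta x_i$ equals $yt\,D_i\tau_i/A$ plus an increment of a centered Brownian bridge of length $A\le t$. Outside an event of negligible probability, this bridge stays below $\sqrt t\log t$ in absolute value. The same bound holds for $yt-2qA$, by Eq.~\eqref{freeze} and because the total tilted weight is at most $1$. So, outside such an event,
\begin{equation}
 \max_i|\Delta x_i-2qD_i\tau_i|\le3\sqrt t\log t .
 \label{bridge}
\end{equation}
For $q\ge\qc$, we saw in Sec.~\ref{sec:norm} that the longest run may also be assumed to have $(1-D)\tau\le\log^2t$. It is therefore enough to control durations. Furthermore, by the symmetry of Eq.~\eqref{sum}, $\Pi_t$ is the conditional mean of $\mathcal N_\epsilon/\mathcal N$, where $\mathcal N_\epsilon$ counts the runs with $|\Delta x_i|>\epsilon t$.\\

\noindent\textbf{Fluid phase.} By Eqs.~\eqref{freeze} and~\eqref{Zfluid}, the conditioned law of the history is at most a constant times the tilted weight. The law of free runs cut at physical time $t$ is the tilted weight times $v(D_{\rm last})\ge\kappa^{-2}$. So the law of large numbers for free runs carries over, giving $\mathcal N\sim t/\mu$ and $\max_i\tau_i=o(t)$.

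For $|\xi|\ge1+2\kappa$, the expression~\eqref{Kexact} with $\lambda=\kappa$ and $x=|\xi|$ is at most $1$. Thus $K_q(\xi,\tau)\le e^{-(\kappa-q)|\xi|}$. Insert this in Eq.~\eqref{renewal} and integrate over $|\xi|>\epsilon t$ using Eq.~\eqref{apriori}. Together with (c), this shows that $\Pi_t$ is exponentially small.\\

\noindent\textbf{Coexistence phase.} By Eqs.~\eqref{coex} and~\eqref{L1}, the runs other than the longest are, up to $o(1)$ in total variation, free runs stopped at an independent clock time $N+O(\sqrt t)$. Hence $\mathcal N\sim N$, the longest run lasts $\tau_*+o(t)$, and all others last $o(t)$. By Eq.~\eqref{bridge}, $N\mathcal N_\epsilon/\mathcal N\to1$ in probability.

Outside an event of negligible probability, Eq.~\eqref{bridge} gives $\mathcal N_\epsilon\le4q/\epsilon$, and the Poisson tail in Eq.~\eqref{coex} gives $\mathcal N\ge N/2$. Bounded convergence yields $N\Pi_t\to1$.\\

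\noindent\textbf{Saturated phase.} Take the limit in Eq.~\eqref{master} term by term. With limiting probability $(n+1)m^n(1-m)^2$, the longest run is accompanied by $n$ runs, and these are asymptotically free. Their number and durations are thus tight. So are their displacements, whose conditional means are $(2q+o(1))D_i\tau_i$ and whose conditional variances are at most $2\tau_i$. Finally, $\Pi_t\to\sum_{n\ge0}m^n(1-m)^2=1-m$.

\subsubsection{Coexistence phase: the profile of the bump}

We use the classical limit theorem for sums in the following form~\cite[Ch.~XVII]{Feller}. Let $X_i$ be independent, identically distributed and centered, with an exponentially small left tail and $\Prob(X_1>x)\sim Bx^{-\nu}/\nu$, where $\nu>1$. Then $(X_1+\dots+X_n)/b_n$ converges in law to $V_\nu$, where
\begin{equation}
 b_n^\nu=nB\,\Gamma(-\nu)\Big|\cos\frac{\pi\nu}2\Big|\quad(\nu<2),\qquad
 b_n^2=\tfrac12nB\log n\quad(\nu=2),\qquad b_n^2=n\,\E X_1^2\quad(\nu>2).
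 \label{clt}
\end{equation}

\noindent\textbf{The bump as the density of one random variable.} Let $\xi=\rho_*t+b\ell_t$ and $a_*=(y-\rho_*)t/2q=\beta\mu N$. In Eq.~\eqref{renewal}, apply Eq.~\eqref{long} to the first run. Expand the remaining factor $Z_q$ by Eq.~\eqref{sum} and freeze its variance at $a_*$. Integrating over the remaining duration makes these runs free, so Eqs.~\eqref{clock} and~\eqref{A} give
\begin{equation}
 Z_q(yt,t)\,P_t(\xi\mid y)\doteq h_q(\tau_*)\int_0^\infty\E\Big[g_{\tau_*}(u)\,g_{a_*}\Big(\frac{2(s-N)}q-u\Big);\ T(s)<t\Big]\dd s,
 \qquad u=\xi-2q\big(t-T(s)\big).
 \label{two}
\end{equation}
For large $t$, the product of Gaussians is at most $g_{\tau_*+a_*}(2(s-N)/q)$. When $T(s)\ge t$, it is also at most $g_{\tau_*}(\xi)$. At negligible cost, we may therefore drop the condition $T(s)<t$ and integrate over all real $s$, with $T(s)=0$ for $s<0$.

Let $U$ and $U'$ have densities $g_{\tau_*}$ and $g_{a_*}$, independently of each other and of the free runs. Define
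\begin{equation}
 \hat S=N+\frac q2(U+U'),\qquad\Xi=2q\big(t-T(\hat S)\big)+U .
 \label{Xi}
\end{equation}
The product of Gaussians in Eq.~\eqref{two} is $q/2$ times the joint density of $(\hat S,U)$ at $(s,u)$. So the integral equals $\frac q2f_t(\xi)$, where $f_t$ is the continuous density of $\Xi$. Dividing by Eq.~\eqref{Zcoex},
\begin{equation}
 P_t(\xi\mid y)\doteq f_t(\xi)/N .
 \label{density}
\end{equation}

\noindent\textbf{Limit law.} The process $Y(s)=T(s)-\mu s$, $s\ge0$, has stationary increments, and $Y(s)/s\to0$ almost surely. Its oscillation on any deterministic interval of length $O(\sqrt t)$ is thus $o(\sqrt t)$ in probability. Both $\hat S$ and $S_{\lfloor N\rfloor}$ are $N+O(\sqrt t)$ in probability, so $Y(\hat S)=Y(S_{\lfloor N\rfloor})+o(\sqrt t)$. Using $q^2\mu=1/\gamma$, we find, in probability,
\begin{equation}
 \Xi-\rho_*t=-\sum_{i\le N}X_i-\frac{\beta U+U'}\gamma+o(\sqrt t),\qquad X_i=2q(\tau_i-\mu\sigma_i).
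\end{equation}
The $X_i$ are centered, and their tails are as required for Eq.~\eqref{clt}, because $\tau_i$ has density $h_q$ and $\sigma_i$ is exponential. For $\nu\le2$ the Gaussian term is $o(\ell_t)$. For $\nu>2$ we have $\E X_1^2=8q^2(\avW{v^3}-\mu^2)$, and the independent Gaussian term has variance $2(\beta^2\tau_*+a_*)/\gamma^2$. In every case, $(\Xi-\rho_*t)/\ell_t$ converges in law to the density $V_\nu(-b)$.\\

\noindent\textbf{Convergence of the density.} As in Gnedenko's proof of the local limit theorem, we dominate the characteristic function. Let $v,v'$ be independent copies of $v(D_1)$, and put $\phi(k)=\E e^{ikv}$ and $j=\lfloor N/2\rfloor$. Condition on $\hat S$ and on all the $\sigma_i$. Then $U$ is Gaussian with variance of order $t$, and $U,D_1,D_2,\dots$ are independent. Since $\Prob(S_j>\hat S)\le e^{-ct}$,
\begin{equation}
 |\E e^{ik\Xi}|\le e^{-ctk^2}\Big\{\big(\E|\phi(2qk\sigma_1)|\big)^j+e^{-ct}\Big\}.
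 \label{cf}
\end{equation}
Because $\sigma_1$ is a unit exponential,
\begin{equation}
 \big(\E|\phi(k\sigma_1)|\big)^2\le\E\cos\big(k\sigma_1(v-v')\big)=\E\,\frac1{1+k^2(v-v')^2}
 \le1-\frac{k^2}2\,\E\big[(v-v')^2;\ |v-v'|\le1/|k|\big].
\end{equation}
By Eq.~\eqref{edge}, the density of $v$ is asymptotic to a constant times $v^{-\nu-1}$. For small $k$, the last expectation is therefore at least $c|k|^{\nu-2}$, $c\log(1/|k|)$ or $c$, according as $\nu<2$, $\nu=2$ or $\nu>2$.

Hence, for $|k|\le t^{-1/3}$, the $j$th power in Eq.~\eqref{cf} is at most $\exp(-c|k\ell_t|^{\min(\nu,2)})$. The range $|k|>t^{-1/3}$ and the term $e^{-ct}$ have negligible integrals, because of the factor $e^{-ctk^2}$. So the characteristic function of $(\Xi-\rho_*t)/\ell_t$ converges in $L^1$, and $\ell_tf_t(\rho_*t+b\ell_t)\to V_\nu(-b)$ uniformly. With Eq.~\eqref{density}, this proves Eq.~\eqref{bump}.

\subsubsection{Saturated phase: the peak at the full displacement}

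We repeat Sec.~\ref{sec:micro} with the two factors exchanged:
\begin{equation}
 P_t(yt-u\mid y)=\int_0^t\frac{K_q(yt-u,t-t')}{Z_q(yt,t)}\,Z_q(u,t')\,\dd t' .
\end{equation}
By Eqs.~\eqref{long} and~\eqref{Zsat}, the ratio tends to $(1-m)^2$ uniformly for $t'\le t^{1/4}$, and is at most polynomial in $t$ for all $t'$. By Eq.~\eqref{short}, the integral tends to $(1-m)^2\int_0^\infty Z_q(u,t')\,\dd t'$. Since $Z_q$ is the sum of the space--time convolution powers of $K_q$, this limit is $\mathcal P(u)$. Its mass is $(1-m)^2\sum_{n\ge1}m^n=m(1-m)$.

For the tails we again delete the largest term. Writing $u'=u-\xi_1-\dots-\xi_{n-1}$,
\begin{equation}
 p_q^{*n}(u)=n\int p_q(u')\,\mathbf 1_{\{u'\ge\max_i\xi_i\}}\prod_{i<n}p_q(\xi_i)\,\dd\xi_i .
\end{equation}
Here $u'\ge u/n$, and $p_q(z)\le cz^{-\nu-1}$ for all $z>0$ by Eqs.~\eqref{p} and~\eqref{short}. Dominated convergence gives $\mathcal P(u)/p_q(u)\to(1-m)^2\sum_nnm^{n-1}=1$ as $u\to+\infty$. The ratio is even in $u$, because every $e^{-qu}p_q^{*n}(u)$ is even. This completes (e).

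\subsection{Interior regime}

Let $\xi=\rho t$ with $0<\rho<y$, and take any tilt $q>0$ with $\rho<2\kappa$. Insert Eq.~\eqref{long} with $\lambda=\kappa$ into Eq.~\eqref{renewal}, and substitute $U=\xi-2\kappa\tau$. Since $h_\kappa(\xi/2\kappa)/2\kappa\sim B\xi^{-\nu-1}$,
\begin{equation}
 e^{(\kappa-q)\xi}\,Z_q(yt,t)\,P_t(\xi\mid y)\doteq B\,\xi^{-\nu-1}\,\E\big[Z_q(x',t');\ |U|\le t^{2/3}\big],
 \qquad x'=yt-\xi,\quad t'=t-\frac{\xi-U}{2\kappa}.
 \label{interior}
\end{equation}
Here $U$ has density $g_{\xi/2\kappa}$, and the errors are controlled by Eq.~\eqref{apriori}. All cases of (f) follow from this formula.\\

\noindent\textbf{Coexistence phase, $\rho<\rho_*$.} Take $q=\qc=\kappa$ and put $\omega=\rho/\rho_*$. The pair $(x',t')$ has parameters $N'=q(2qt'-x')/2\sim N$ and $\tau_*'=t'-\mu N'\sim(1-\omega)\tau_*$. Both are positive and of order $t$, which means that $x'/t'$ tends to a point of $(y_-,y_+)$. By Eq.~\eqref{Zcoex}, $Z_q(x',t')/Z_q(yt,t)\to(1-\omega)^{-\nu-1}$ uniformly in $U$. This gives Eq.~\eqref{split}.\\

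\noindent\textbf{Saturated phase.} Take $q=y/2=\kappa$ and put $\omega=\rho/y$. Then $x'-2qt'=-U$ and $t'\sim(1-\omega)t$. By Eq.~\eqref{Zsat} and bounded convergence, the expectation in Eq.~\eqref{interior} is asymptotic to $(1-m)^{-2}h_q((1-\omega)t)\,\E g_{(1-\omega)t}(U)$. Since $\E g_{(1-\omega)t}(U)=g_t(0)$, Eq.~\eqref{split} follows again.\\

\noindent\textbf{Fluid and coexistence phases, $\rho>\rho_*$.} On $(0,\qc)$ we have
\begin{equation}
 J'=\Psi'\Big[\frac\rho{2\kappa}+\frac{y-\rho}{\Psi'}-1\Big].
\end{equation}
The bracket decreases strictly from $+\infty$ to $\rho/y_++(y-\rho)/y_--1$, which is negative for $\rho>\rho_*$. So $J$ has a unique maximizer $\bar q\in(0,\qc)$. At $q=q(y)$ we have $J(q)-I(y)=(\kappa-q)\rho$. This is positive in the fluid phase. In the coexistence phase it vanishes, but then $q\ne\bar q$. In both cases $J(\bar q)>I(y)$.

Now use Eq.~\eqref{interior} with the tilt $\bar q$. As the bracket vanishes there, $\rho<2\kappa$ and $x'-\Psi't'=-\Psi'U/2\kappa$. This variable has variance $t\rho\Psi'^2/4\kappa^3$, while $t'\sim(1-\rho/2\kappa)t$. By Eq.~\eqref{Zfluid} and bounded convergence, the expectation is asymptotic to $\chi/\sqrt{2\pi\Sigma t}$. Undoing the tilt gives Eq.~\eqref{rare} and completes the proof of the theorem.

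\section{Conclusion and outlook}

Under the edge law~\eqref{edge}, and for fixed $y\ne y_\pm$, both condensed phases follow from Eq.~\eqref{master}. When $m<1$ it is a geometric series. When $m=1$ it is an integral over a Poisson clock, which the endpoint constraint stops near time $N$. The condensate is then described by Eq.~\eqref{Xi}: it moves at speed $y_+$ during the time that the background has not used.

The thresholds themselves are not covered. At $y_+$ the clock stops too early for the law of large numbers to apply. At $y_-$ the unused time is no larger than its own fluctuations. The exact identities of Sec.~\ref{sec:clock} still hold there, and may serve as a starting point for these two crossovers.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Comparison with the constants of Ref.~\cite{GSMS}}
\label{app}

This appendix only translates notation. In Ref.~\cite{GSMS}, our $N$, $\mu N$ and $\gamma$ are called $N_t$, $T_*$ and $\gamma_y$. In the saturated phase, our $m$ and $(1-m)^2$ are $m_y$ and $w_y$. Our $B(\qc)$ and $B(y/2)$ are $A_{\rm c}$ and $A_y^{(+)}$.\\

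\noindent\textbf{Endpoint amplitudes.} The fluid and saturated cases of (a) give $B_{\rm reg}(y)$ and $\mathcal A(y)$ directly. At $q=\qc$, Eqs.~\eqref{gap} and~\eqref{h} give
\begin{equation}
 \frac q2Nh_q(\tau_*)\sim\frac{C\,\Gamma(\nu+1)(y_+-y)(y_+-y_-)^{\nu-1}}{\mu^2q^{2\nu+2}(y-y_-)^{\nu+1}}\;t^{-\nu}=B_{\rm int}(y)\,t^{-\nu}.
\end{equation}

\noindent\textbf{Width of the bump.} The edge integrals of that paper are $J_{2,c}=q^4\mu$ and $J_{3,c}=q^6\avW{v^3}$. Since $\Gamma(\nu+1)\Gamma(-\nu)=\pi/|\sin\pi\nu|$ for $1<\nu<2$, its coefficients for the three ranges of $\nu$ become
\begin{equation}
 K_\nu=\frac{\gamma^\nu B\,\Gamma(-\nu)}\mu,\qquad B_{\log}=\frac{\gamma^2B}{2\mu},\qquad
 \sigma_{\rm c}^2=2\beta+\frac{8q^2\gamma^2}\mu\big(\avW{v^3}-\mu^2\big).
\end{equation}
Hence $\ell_t\sim w_t/\gamma$ for $\nu\le2$, and $\ell_t^2=w_t^2\,\Sigma_{>,y}$ for $\nu>2$. Eq.~\eqref{bump} is thus the profile $\Phi_{\nu,y}$ found there.\\

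\noindent\textbf{Fluid interior.} The saddle of Ref.~\cite{GSMS} is $\theta_\rho=\rho/2\kappa$ and $z_\rho=\Psi'$, evaluated at $\bar q$. Its rate is $J_y^{(1)}(\rho)=J(\bar q)-I(y)$, and its curvature satisfies $\theta_\rho(1-\theta_\rho)\Psi''s_y''=2\kappa^2\Sigma$. With this identity, Eq.~\eqref{rare} gives the amplitude $\mathcal H_y(\rho)$.

\begin{thebibliography}{99}

\bibitem{EMZ} M.~R. Evans, S.~N. Majumdar and R.~K.~P. Zia, \emph{Canonical analysis of condensation in factorised steady states}, J. Stat. Phys. \textbf{123}, 357 (2006).

\bibitem{MLMS} F.~Mori, P.~Le Doussal, S.~N. Majumdar and G.~Schehr, \emph{Condensation transition in the late-time position of a run-and-tumble particle}, Phys. Rev. E \textbf{103}, 062134 (2021), arXiv:2103.04637.

\bibitem{Nagaev} S.~V. Nagaev, \emph{Large deviations of sums of independent random variables}, Ann. Probab. \textbf{7}, 745 (1979).

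\bibitem{Doney} R.~A. Doney, \emph{A large deviation local limit theorem}, Math. Proc. Cambridge Philos. Soc. \textbf{105}, 575 (1989).

\bibitem{DDS} D.~Denisov, A.~B. Dieker and V.~Shneer, \emph{Large deviations for random walks under subexponentiality: the big-jump domain}, Ann. Probab. \textbf{36}, 1946 (2008).

\bibitem{AL} I.~Armend\'ariz and M.~Loulakis, \emph{Conditional distribution of heavy tailed random variables on large deviations of their sum}, Stoch. Process. Appl. \textbf{121}, 1138 (2011), arXiv:0912.1516.

\bibitem{GSMS} M.~Gu\'eneau, T.~Schorlepp, S.~N. Majumdar and G.~Schehr, \emph{Large deviations in switching diffusion: dynamical condensation and diffusivity BBP transition}, arXiv:2610.25072 (2026).

\bibitem{GMS} M.~Gu\'eneau, S.~N. Majumdar and G.~Schehr, \emph{Large deviations in switching diffusion: from free cumulants to dynamical transitions}, Phys. Rev. Lett. \textbf{135}, 067102 (2025), arXiv:2501.13754.

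\bibitem{BGK} Q.~Berger, G.~Giacomin and M.~Khatib, \emph{DNA melting structures in the generalized Poland--Scheraga model}, arXiv:1703.10343 (2017).

\bibitem{Zamparo} M.~Zamparo, \emph{Critical fluctuations in renewal models of statistical mechanics}, arXiv:2006.09298 (2020).

\bibitem{Giacomin} G.~Giacomin, \emph{Random Polymer Models} (Imperial College Press, 2007).

\bibitem{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. \textbf{33}, 1643 (2005).

\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. \textbf{227}, 494 (2011).

\bibitem{Curtiss} J.~H. Curtiss, \emph{A note on the theory of moment generating functions}, Ann. Math. Statist. \textbf{13}, 430 (1942).

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971).

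\end{thebibliography}

\end{document}
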